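# Equal-Size k-Median from a Sample Independent of Data Size: Thresholds at Ratios 2 and 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many data points must be read to approximate metric k-Median when all clusters are required to have the same size. Nothing is assumed about the data, and the size constraint is met exactly. For fixed δ > 0, we give a (3+δ)-approximation that reads $O(k^2\log k)$ points and a (2+δ)-approximation that reads $O(k^3\log k)$ points. Both succeed with high probability, in time exponential in k but independent of the number n of points. Conversely, every finite ratio requires $\Omega(k^2)$ points, every ratio below 3 requires $\Omega(k^3/\log^3k)$ points if it is to hold with high probability, and every ratio below 2 requires Ω(n) points.

**Keywords:** clustering, sampling, sublinear, size constraints

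## 1. Introduction

A clustering algorithm that looks only at a sample can miss a few remote points, and in the k-Median problem such points may deserve a median of their own. Meyerson, O'Callaghan, and Plotkin (2004) dealt with this by assuming that every cluster of some optimal solution has at least εn/k points. Under this promise they obtained a constant-factor approximation from $O(\frac k\epsilon\log\frac k\epsilon)$ samples.

The promise cannot be checked from a sample. In many applications, however, large clusters are a requirement. Data spread over k machines, or customers divided among k offices, should be divided evenly whatever their geometry. A few remote points can then no longer attract a median, since that median would have to serve n/k points. We ask what becomes of the sample size when the strongest form of the promise, ε = 1, is imposed as a constraint. The answer is about $k^2$ or about $k^3$, according to whether the desired ratio is above 3 or between 2 and 3.

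*The equal-size k-median problem.* An instance is a set N of n points in a metric space, possibly with co-located points, and an integer k dividing n. A solution is a list K of k members of N, with repetition allowed. Its cost is the least total distance of an assignment that gives each entry of K exactly n/k points. An algorithm returns only K.

This is the tight case of capacitated k-Median. With access to all the data, one can obtain ratio $O(\log k)$ in polynomial time (see Adamczyk et al., 2019). In time exponential in k one can obtain a constant ratio (Adamczyk et al., 2019; Cohen-Addad & Li, 2019), and indeed 2+δ (Goyal, Jaiswal, & Kumar, 2020). There are also small coresets for clustering with size constraints (Esfandiari, Mirrokni, & Zhong, 2019; Braverman et al., 2022; Prabhu et al., 2026). All these methods read the whole input, as any method that preserves the cost must. In optimal transport the problem is called uniform quantization, and the emphasis there is on how the optimal cost decays with k (e.g., Boedihardjo, 2025).

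*Reading a sublinear number of points.* For unconstrained k-Median, Mishra, Oblinger, and Pitt (2001) and Czumaj and Sohler (2007) obtained sampling guarantees with an additive error. Huang, Jiang, and Lou (2023) sharpened the multiplicative guarantee of Meyerson et al. to 1+δ in Euclidean and other spaces, under the same promise. Carmel and Krauthgamer (2026) treated k-Means under this promise together with a separation condition. Dick et al. (2017) extended a size-constrained clustering from a sample to the whole population, with additive error and relaxed size bounds. We know of no published bound for equal-size k-Median that is multiplicative, independent of n, and valid for all inputs.

Several of our tools are borrowed. Generating candidates and then estimating their costs is the plan of Meyerson et al. Restricting an estimate to simple test functions goes back to Yatracos (1985), whose density estimator also has an optimal factor of 3 (Bousquet, Kane, & Moran, 2019). Prabhu et al. (2026) use concentration for the dual of the assignment problem to build coresets. Estimating differences of costs instead of costs goes back to Indyk (1999). We also use chaining (Dudley, 1967), an exchange argument from discrete convex analysis (Murota, 2003), and moment matching in the style of Wu and Yang (2016) and Canonne et al. (2022).

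*Overview.* Section 2 collects two standard facts, and Section 3 summarizes the results. Section 4 gives the algorithm with ratio 3+δ. Section 5 gives a simpler algorithm that reaches 2+δ with a larger sample. Section 6 proves the lower bounds.

## 2. Preliminaries

*Transportation.* All measures have finite support, and ν(φ) denotes the integral of φ with respect to ν. Let μ give weight k/n to each data point, so that a cluster has mass 1. We identify a list K with the measure that has a unit mass at each entry.

If ζ is a signed measure of total mass zero, ‖ζ‖ is the least cost of moving its positive part onto its negative part. This is a norm, and ζ(φ) ≤ ‖ζ‖ for every 1-Lipschitz φ. For ν of mass k put $f^\nu(K)=\|\nu-K\|$, and write $f=f^\mu$. Transportation problems have integral optima, so f(K) is k/n times the cost of K, and ‖K−K′‖ is the cost of a cheapest matching between two lists. The triangle inequality gives

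$$\|K-K'\|\le f(K)+f(K').\tag{1}$$

Linear programming duality gives the following.

**Fact 2.1.** *For $v\in\mathbb R^k$ let $\varphi_{K,v}(x)=\min_i\,(v_i+d(x,K_i))$. Then $f^\nu(K)=\max_v\,[\nu(\varphi_{K,v})-\sum_iv_i]$.*

*Accurate samples.* Fix a set F ⊆ N, called the *pool*. A *cone* is either a constant or a function $c+d(\cdot,p)$ with $c\in\mathbb R$ and apex p ∈ F. A *q-envelope* is a minimum of at most q cones.

Samples are drawn uniformly with replacement. For a sample S of s points, σ gives weight k/s to each sampled point. We call S *ε-accurate* if

$$|(\sigma-\mu)(\varphi-\varphi')|\le\epsilon\Delta\sqrt q$$

whenever q ≤ k+1 and φ, φ′ are q-envelopes whose difference takes values in an interval of length Δ.

**Fact 2.2.** *A sample of size $O(\epsilon^{-2}k^2\log(2k|F|/\beta))$, drawn independently of F, is ε-accurate with probability at least 1−β/2.*

**Proof:** Consider the sets {φ′ < φ} defined by two q-envelopes. There are at most $(|F|+1)^{2q}$ choices of apexes. For each choice, the trace on t given points is determined by the signs of $tq^2$ affine functions of the 2q additive constants, which form at most $(2tq^2+1)^{2q}$ sign patterns. The VC dimension is therefore $V=O(q\log(2q|F|))$.

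With probability 1−β′, the empirical frequencies in a class of VC dimension V are all within $O(\sqrt{(V+\log(1/\beta'))/s})$ of the true ones (Talagrand, 1994; Li, Long, & Srinivasan, 2001). A union bound over q shows that σ and μ differ by at most $\epsilon\sqrt q$ on each of our sets. The level sets {φ−φ′ > θ} are among them, and σ and μ have the same total mass. Integrating over θ proves the fact. □

## 3. Our results

The table gives the number of points that must be read to achieve a fixed ratio ρ with probability $1-1/k^2$, when k is large and n is large compared with k. The same bounds hold for any sufficiently small constant failure probability, depending on ρ.

| Ratio | Necessary | Sufficient |
|---|---|---|
| 1 ≤ ρ < 2 | Ω(n) | n |
| 2 < ρ < 3 | $\Omega(k^3/\log^3k)$ | $O(k^3\log k)$ |
| ρ > 3 | $\Omega(k^2)$ | $O(k^2\log k)$ |

The main results are the two that meet at ρ = 3, Theorems 1 and 4. The upper bound rests on a structural property of transportation problems. Once the outlying points of each cluster are pulled in, some optimal dual solution is approximated, at every accuracy, by a number of cones that does not depend on k. The lower bound hides almost all the cost in such outlying points. It applies to adaptive algorithms with unlimited computation.

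For ρ < 2+ln 2 ≈ 2.69, the cubic lower bound holds even for success probability 1/100. Thus for success probability 2/3 the threshold lies between 2+ln 2 and 3. We do not determine it, and we do not treat the endpoints ρ = 2 and ρ = 3.

## 4. Equal-size k-Median algorithm

The algorithm draws a pool, estimates the cost of every list of pool points, and returns the list with the lowest estimate. The cost on a sample is a poor estimate. In a sample of $k^2$ points, the mass of each cluster is wrong by about $1/\sqrt k$. About $\sqrt k$ clusters' worth of mass must therefore be rerouted, even if the optimal cost is zero. We instead solve the dual problem on the sample, with a penalty on solutions irregular enough to fit this noise.

### 4.1. Notation

Throughout, 0 < δ ≤ 1 and 0 < β ≤ 1/2.

*Definition 1.* $K^*$ is an optimal list, with clusters $C_1,\dots,C_k$. The average distance from $C_i$ to $K_i^*$ is $r_i$, so $\mathrm{OPT}=f(K^*)=\sum_ir_i$.

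*Definition 2.* A point $x\in C_i$ is *outlying* if $d(x,K_i^*)>4r_i$. The contribution of these points to $r_i$ is $\tau_i$, and $\tau=\sum_i\tau_i$.

*Definition 3.* For a list K and a vector v ≤ 0, let $g_0=0$ and $g_i=v_i+d(\cdot,K_i)$. Put

$$\psi_v=\min_{0\le i\le k}g_i,\qquad G_\nu(v)=\nu(\psi_v)-\sum_iv_i.$$

By Fact 2.1, $G_\nu(v)\le f^\nu(K)$. Equality is attained by subtracting a large constant from all coordinates of an optimal dual solution.

*Definition 4.* On the nodes 0,…,k, give the arc i→j the cost $\max\{0,\ v_j+d(K_i,K_j)-v_i\}$ for distinct i,j ≥ 1, and give the arc i→0 the cost $-v_i$. The *roughness* W(v) is the least cost of a spanning tree directed towards node 0.

*Definition 5.* For a parameter η > 0, the estimated cost of K is

$$f^{EST}(K)=\max_{v\le0}\,[G_\sigma(v)-\eta W(v)].$$

### 4.2. Generating candidates

Our estimates may be too low by 2τ. The first lemma shows that the best candidate gains the same amount.

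**Lemma 1.** *Let F be a sample of $\lceil4k\ln(2k/\beta)\rceil$ points. With probability at least 1−β/2, some $K^\circ\in F^k$ has $f(K^\circ)\le3\,\mathrm{OPT}-2\tau$.*

**Proof:** Let $a_i$ be the least radius of a closed ball about $K_i^*$ that contains at least a quarter of $C_i$. Each draw lands in this ball with probability at least 1/(4k). With the stated probability, F therefore contains a point $K_i^\circ$ of the ball for every i.

Less than a quarter of $C_i$ is closer than $a_i$ to $K_i^*$, and by Markov's inequality at most a quarter is outlying. Hence $r_i-\tau_i\ge a_i/2$, and

$$f(K^\circ)\le\mathrm{OPT}+\sum_ia_i\le3\,\mathrm{OPT}-2\tau.\qquad\square$$

### 4.3. Estimating the cost of a candidate

*The estimate is not too high.* We first show that low roughness allows approximation by few cones.

**Lemma 2.** *We have $-W(v)\le\psi_v\le0$. For each t > 0 there is a set J of at most W(v)/t indices such that*

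$$0\le\min_{j\in J\cup\{0\}}g_j-\psi_v\le t.$$

**Proof:** Take a cheapest tree, and let $c_i$ be the cost of the arc from i to its parent j. The triangle inequality gives $g_j\le g_i+c_i$ everywhere. Following the path to the root gives $0\le g_i+W(v)$, which proves the first claim.

Process the nodes other than the root from the leaves upward. The *load* of i is $c_i$ plus the loads of its unmarked children. Mark i if its load is at least t, and let J be the set of marked nodes. Their loads use disjoint sets of arcs, so |J| ≤ W(v)/t.

If i is unmarked, let j be its nearest ancestor in J ∪ {0}. The path from i to j costs at most the load of its last unmarked node, which is less than t. Thus $g_j\le g_i+t$. □

**Lemma 3.** *If S is (η/15)-accurate, then $|G_\sigma(v)-G_\mu(v)|\le\eta W(v)$ for all $K\in F^k$ and v ≤ 0. In particular, $f^{EST}(K)\le f(K)$.*

**Proof:** Write W = W(v). If W = 0 then $\psi_v=0$, so assume W > 0. Let $h=\lceil\log_2k\rceil$. For 0 ≤ j < h, let $\psi^{(j)}$ be the envelope given by Lemma 2 with $t=2^{-j}W$. Put $\psi^{(-1)}=0$ and $\psi^{(h)}=\psi_v$.

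For 0 ≤ j ≤ h, both $\psi^{(j)}$ and $\psi^{(j-1)}$ use at most $\min\{2^{j+1},k+1\}$ cones. Their difference lies in $[-2^{1-j}W,\,2^{-j}W]$. Telescoping gives

$$|(\sigma-\mu)(\psi_v)|\le\frac\eta{15}\sum_{j\ge0}3\cdot2^{-j}W\cdot2^{(j+1)/2}\le\eta W.\qquad\square$$

*The estimate is not too low.* The next lemma is the structural property mentioned in Section 3.

**Lemma 4.** *Let $\nu=\nu_1+\dots+\nu_k$, where $\nu_i$ has mass 1 and is supported within distance $w_i$ of $K_i$. Then some v ≤ 0 satisfies $G_\nu(v)=f^\nu(K)$ and $W(v)\le2\sum_iw_i$.*

**Proof:** Among the maximizers v ≤ 0 of $G_\nu$, choose one with $\sum_iv_i$ largest. It exists by compactness. Call an arc leaving i *cheap* if its cost is at most $2w_i$. It suffices to show that every node reaches 0 along cheap arcs.

Suppose that the set I of nodes that do not is nonempty. No cheap arc leaves I, so $v_i<0$ for all i ∈ I. Let i ∈ I, let x be in the support of $\nu_i$, and suppose that $g_j(x)=\psi_v(x)$ with j ≠ i. Then $g_j(x)\le g_i(x)\le v_i+w_i$. If j = 0, this says that $-v_i\le w_i$. Otherwise it gives

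$$v_j+d(K_i,K_j)\le g_j(x)+w_i\le v_i+2w_i.$$

In both cases the arc i→j is cheap. So every cone attaining the minimum at x has its index in I.

Now add a sufficiently small t > 0 to $v_j$ for all j ∈ I. The vector stays nonpositive. The function $\psi_v$ rises by t on the support of each $\nu_i$ with i ∈ I, and falls nowhere. Thus $\nu(\psi_v)$ rises by at least t|I|, and $G_\nu$ does not decrease. This contradicts the choice of v. □

**Lemma 5.** *If S is (η/15)-accurate, then $f^{EST}(K)\ge(1-24\eta)f(K)-2\tau$ for all $K\in F^k$.*

**Proof:** Order K so that $\sum_id(K_i,K_i^*)=\|K-K^*\|$. Obtain $\nu_i$ from the restriction of μ to $C_i$ by moving the outlying points to $K_i^*$, and let $\nu=\sum_i\nu_i$. Then ‖μ−ν‖ ≤ τ.

Apply Lemma 4 with $w_i=d(K_i,K_i^*)+4r_i$. By (1), the resulting v has

$$W(v)\le2\,(f(K)+5\,\mathrm{OPT})\le12f(K).$$

Since $\psi_v$ is 1-Lipschitz,

$$G_\mu(v)\ge G_\nu(v)-\tau=f^\nu(K)-\tau\ge f(K)-2\tau.$$

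Finally, $f^{EST}(K)\ge G_\mu(v)-2\eta W(v)$ by Lemma 3. □

### 4.4. Combining the two steps

Algorithm **PenalizedDual**

1. Draw a pool F of $\lceil4k\ln(2k/\beta)\rceil$ points.
2. Let η = δ/96. Draw a sample S of the size given by Fact 2.2 for ε = η/15.
3. Return a list $K\in F^k$ minimizing $f^{EST}(K)$.

For a fixed list and a fixed spanning tree, the maximization in Definition 5 is a linear program. Step 3 therefore solves at most $|F|^k(k+1)^{k-1}$ linear programs, each of size polynomial in |S|.

**Theorem 1.** ***PenalizedDual** reads $O(\delta^{-2}k^2\log(k/\beta))$ points and returns a (3+δ)-approximation with probability at least 1−β.*

**Proof:** With this probability the conclusions of Lemma 1 and Fact 2.2 both hold. By Lemmas 5, 3 and 1, the output K satisfies

$$(1-24\eta)f(K)-2\tau\le f^{EST}(K)\le f^{EST}(K^\circ)\le f(K^\circ)\le3\,\mathrm{OPT}-2\tau.$$

The terms in τ cancel, and 3/(1−δ/4) ≤ 3+δ. □

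## 5. A simpler algorithm with a larger sample

With about k times as many samples, no penalty is needed. The sample may still distort every cost badly, but it preserves their differences.

Algorithm **SampleOptimum**

1. Draw a pool F of $\lceil(3k/\delta)\ln(2k/\beta)\rceil$ points.
2. Draw a sample S of the size given by Fact 2.2 for $\epsilon=\delta/(22\sqrt k)$.
3. Return a list $K\in F^k$ minimizing $f^\sigma(K)$.

**Lemma 6.** *For any ν of mass k and any lists K, K′, there are maximizers v, v′ in Fact 2.1 such that $\varphi_{K',v'}-\varphi_{K,v}$ takes values in an interval of length 2‖K−K′‖.*

**Proof:** Order the lists so that the distances $\ell_i=d(K_i,K_i')$ sum to ‖K−K′‖. Choose maximizers for which y = v′−v has the least spread $\max_iy_i-\min_iy_i$. The minimum is attained because the sets of maximizers are polyhedra.

For every x, the difference $(v_i'+d(x,K_i'))-(v_i+d(x,K_i))$ lies in $J_i=[y_i-\ell_i,\,y_i+\ell_i]$. So $\varphi_{K',v'}-\varphi_{K,v}$ takes values in the convex hull of $\bigcup_iJ_i$. It suffices to show that this union is connected.

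Suppose it has a gap of length 2t > 0, and let I index the intervals above the gap. For all i ∈ I, increase $v_i$ by t and decrease $v_i'$ by t. Fix x. Let A and B be the original minima of $v_i+d(x,K_i)$ over I and over its complement, and define A′, B′ likewise for K′. The gap implies A′−B′ ≥ A−B+2t. By concavity of min(·,0),

$$\min(A+t,B)+\min(A'-t,B')\ge\min(A,B)+\min(A',B').$$

The sum of the two dual objectives has not decreased, so both new vectors are maximizers. But the spread has fallen by 2t, a contradiction. □

**Lemma 7.** *If S is ε-accurate, then for all $K,K'\in F^k$,*

$$\bigl|(f^\sigma(K')-f^\sigma(K))-(f(K')-f(K))\bigr|\le2\epsilon\sqrt k\,\|K-K'\|.$$

**Proof:** Let $\nu_t=(1-t)\mu+t\sigma$. By Fact 2.1, $f^{\nu_t}(K)$ is convex and piecewise linear in t. Wherever it is differentiable, its derivative is $(\sigma-\mu)(\varphi_{K,v})$ for every maximizer v at t. The same holds for K′.

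Choosing the maximizers by Lemma 6 shows that the derivative of $f^{\nu_t}(K')-f^{\nu_t}(K)$ has absolute value at most $2\epsilon\sqrt k\,\|K-K'\|$ for almost every t. Integrate over [0,1]. □

**Theorem 2.** ***SampleOptimum** reads $O(\delta^{-2}k^3\log(k/(\delta\beta)))$ points and returns a (2+δ)-approximation with probability at least 1−β.*

**Proof:** By Markov's inequality, at least a δ/3 fraction of $C_i$ lies within $(1+\delta/2)r_i$ of $K_i^*$. With probability at least 1−β, the pool contains such a point $K_i^\circ$ for every i and S is ε-accurate. Then $f(K^\circ)\le(2+\delta/2)\mathrm{OPT}$. By Lemma 7 and (1), the output K satisfies

$$f(K)-f(K^\circ)\le\tfrac\delta{11}\,(f(K)+f(K^\circ)).$$

Hence $f(K)\le(1+\delta/5)f(K^\circ)\le(2+\delta)\mathrm{OPT}$. □

## 6. Lower bounds

A point counts as read if the algorithm samples it, uses it in a distance query, or outputs it. We store the points in random order and reveal the location of each point read. Every new point is then uniform among those not yet read, however the algorithm selects it.

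For fixed k and a fixed number of reads, the observations converge in total variation to independent draws as n → ∞. In this limit we may also specify μ by real weights of total k. Rounding them to multiples of k/n has a vanishing effect on observations and costs.

### 6.1. Two simple bounds

The following examples are of a standard kind.

**Theorem 3.** *Let k ≥ 3 and let n be sufficiently large. To succeed with probability 2/3, an algorithm must read $\Omega(k^2)$ points for any finite ratio, and Ω(n) points for any fixed ratio ρ < 2.*

**Proof:** Take two locations, the first having mass either ⌊k/2⌋ or ⌊k/2⌋+1. In both cases OPT = 0, and a list of cost zero reveals which case holds. The algorithm must thus distinguish two coins whose biases differ by 1/k and are bounded away from 0 and 1. This takes $\Omega(k^2)$ tosses.

For the second claim, form k groups of n/k points. One special point in each group is at distance 1 from the rest of its group, and all other distances are 2. Before normalization, the optimum costs at most n, while a list containing j special points costs at least 2n−jn/k−2k. Ratio ρ therefore requires j ≥ (2−ρ)k/2. Reading s points finds ks/n special points in expectation, so s = Ω(n). □

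### 6.2. Ratios below 3

**Theorem 4.** *For every ρ < 3 there are β, c > 0 with the following property. For all large k, and all n large enough in terms of k, an algorithm that returns a ρ-approximation with probability at least 1−β must read at least $ck^3/\log^3k$ points. If ρ < 2+ln 2, the same bound holds for success probability 1/100.*

*Proof overview.* All but L medians are needed at locations of mass about 1. The remaining mass appears to lie in a "cloud." Tiny perturbations relay this mass to L "hubs," so that a list pays for the relay and then for its own distance from those hubs (Lemmas 10 and 11). The perturbations cannot be detected (Lemma 9). A wrong guess at the hubs therefore costs up to three times the optimum.

**Lemma 8.** *For 0 < θ < 1 and every integer D ≥ 2, there are random variables $\Lambda_1,\Lambda_0$ with values in $[0,4D^2/\theta]$ whose moments of orders 2,…,D agree, with $E\Lambda_1=1$ and $E\Lambda_0\le\theta$.*

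**Proof:** Put $z_0=\theta/(2D^2)$. Let P be a polynomial of degree at most D with P(0) = 0. The Markov brothers' inequality, $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P|$, shows that $|P|\le\theta\max_{[0,1]}|P|$ on $[0,z_0]$. Hence $|P(z_0)|\le\theta\max_{[z_0,1]}|P|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi=\chi^+-\chi^-$ on $[z_0,1]$, of total variation at most θ, with $\int P\,d\chi=P(z_0)$ for all such P. Thus $\chi^-$ plus a unit mass at $z_0$ has the same moments of orders 1,…,D as $\chi^+$.

Multiply these two measures by the density $z_0/(2z)$, and complete each to a probability measure with an atom at 0. The moments of orders 2,…,D now agree. The first mean is at least $z_0/2$ and the second is at most $\theta z_0/2$. Divide both variables by the first mean. □

*The construction.* Fix a large integer L, and then a large multiple r of L. Take a *cloud* A of r vertices, and a *hub* $h_B$ for every B ⊆ A of size r/L. For each of the R pairs (a,B) with a ∈ B, join a to $h_B$ by a *bundle* of $m=\lfloor(k-L)/(RL)\rfloor$ internally disjoint paths

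$$a,\ u_1,\ \dots,\ u_L,\ h_B.$$

Edges have length 1, and distances are shortest-path distances. The interior vertices are called *beads*. Below, L, r and R are constants, m = Θ(k), and o(1) refers to k → ∞.

Let b be the integer measure of total mass k−L that has a unit at every bead and any remainder at one cloud vertex. The data measure μ is b, plus weight w = L/r at every cloud vertex, plus one perturbation on every path. Hubs have weight zero.

A perturbation has a *type* i ∈ {1,…,L} and an *amplitude* λ ≥ 0. If i < L, it adds λ at $u_i$ and subtracts λ at $u_{i+1}$. If i = L, it adds λ at $u_L$ and subtracts λ at $u_1$. The average of the L types is zero.

Choose a uniformly random partition $\mathcal B$ of A into L equal blocks. The r bundles (a,B) with $B\in\mathcal B$ are *loud*, and the others are *quiet*. Apply Lemma 8 with $\theta=1/(RL^2)$ and $D=\lceil2\ln m\rceil$. Each path independently receives a uniform type and an independent amplitude. The amplitude is distributed as $(Lw/m)\Lambda_1$ if the path is loud and as $(Lw/m)\Lambda_0$ if it is quiet. All amplitudes are at most $\alpha=O(\log^2k/k)$, so the beads have positive weight.

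**Lemma 9.** *Let $s=\lfloor ck^3/\log^3k\rfloor$ for a small enough c > 0. For every $\mathcal B$, the distribution of s draws from the random instance is within o(1), in total variation, of their distribution when all bundles are quiet.*

**Proof:** We may give the observer a Poisson number of draws with mean 2s, since this number is at least s with probability 1−o(1). Given μ, the counts at the vertices are independent Poisson variables with means tμ(u), where t = 2s/k. After averaging over the perturbations, different paths are still independent. It suffices to show that the counts on one loud path and on one quiet path are within $m^{-2}$ in total variation, as there are rm loud paths.

For a perturbation $\xi\in\mathbb R^L$, let $Z_\xi$ be the likelihood ratio of the counts with respect to an unperturbed path. Under the unperturbed law, $E[Z_\xi Z_{\xi'}]=\exp(t\langle\xi,\xi'\rangle)$. The loud and quiet mixtures therefore satisfy

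$$E\,(Z_{\rm loud}-Z_{\rm quiet})^2=\sum_{p\ge0}\frac{t^p}{p!}\,\bigl\|E_{\rm loud}\,\xi^{\otimes p}-E_{\rm quiet}\,\xi^{\otimes p}\bigr\|_2^2.$$

The term p = 0 is zero. The term p = 1 is zero because the types average to zero, and the terms 2 ≤ p ≤ D are zero by Lemma 8.

For the other terms, $\|\xi\|_2^2\le2\alpha^2$, and $2t\alpha^2\le D/e^3$ when c is small. Using $p!\ge(p/e)^p$, the sum is at most

$$4\sum_{p>D}\frac{(D/e^3)^p}{p!}\le4\sum_{p>D}e^{-2p}\le e^{-2D}.$$

By Cauchy–Schwarz, the total variation distance is at most $e^{-D}\le m^{-2}$. □

Let H be the measure with a unit mass at $h_B$ for each $B\in\mathcal B$.

**Lemma 10.** *With probability 1−o(1),*

$$\mu=b+H+\zeta+\zeta',$$

*where ζ is the sum of the loud perturbations of types less than L, their total amplitude lies in $[L^2-2L,\,L^2]$, and ‖ζ′‖ ≤ 3L. In that case $\mathrm{OPT}\le L^2+4L$.*

**Proof:** The total amplitude of a given type in a given bundle has variance at most $m\alpha^2=o(1)$. So with probability 1−o(1), all these totals are w+o(1) in loud bundles and at most θw+o(1) in quiet ones. The total amplitude of ζ is then r(L−1)w+o(1) = L²−L+o(1).

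The remainder ζ′ consists of the quiet perturbations and one term for each loud bundle (a,B). That term has mass w at a, mass −w at $h_B$, and the bundle's perturbations of type L. Send the mass at a to the deficits at the beads $u_1$, and send the surpluses at the beads $u_L$ to $h_B$. This costs 2w+o(1) per bundle, or 2L+o(1) in all. The quiet perturbations cost at most $R\cdot L\theta w\cdot L+o(1)\le1+o(1)$. Hence ‖ζ′‖ ≤ 3L.

Each perturbation in ζ spans one edge, so ‖ζ‖ ≤ L². The list consisting of b and one bead adjacent to each hub of $\mathcal B$ costs at most L+L²+3L. □

For a list K let y = K−b, an integer vector with sum L. A hub is *touched* if y is nonzero at a bead on one of its paths. For 1 ≤ j < L, deleting the edge $u_ju_{j+1}$ from every path leaves one component for each cloud vertex and one for each hub. Let $T_j$ be the set of cloud vertices whose component has positive total y. The touched hubs and the sets $T_j$ depend only on K. Let $U_j$ be the number of blocks of $\mathcal B$ disjoint from $T_j$.

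**Lemma 11.** *Assume the conclusion of Lemma 10. If $\sum_u|y_u|>20L^2$, then $f(K)\ge3\,\mathrm{OPT}$. If no hub of $\mathcal B$ is touched, then*

$$f(K)\ge L^2-5L+\sum_{j=1}^{L-1}\,(2U_j+|T_j|).\tag{2}$$

**Proof:** We have μ−K = H−y+ζ+ζ′. Distinct vertices are at distance at least 1, so $\|H-y\|\ge(\sum_u|y_u|-L)/2$. In the first case, therefore,

$$f(K)\ge10L^2-L/2-L^2-3L\ge3(L^2+4L).$$

For the second claim, define $\varphi_j$ to be constant on each component of the j-th deletion, with value

- −1 for the cloud vertices in $T_j$, and 1 for the other cloud vertices;
- 2 for the hubs $h_B$ with $B\in\mathcal B$ and $B\cap T_j=\emptyset$, and 0 for the other hubs.

This function changes by 1 across each deleted edge and is constant across all other edges. Since y vanishes on the components of the hubs of $\mathcal B$, we have $(H-y)(\varphi_j)\ge2U_j+|T_j|$.

Different j delete different edges, so $\varphi=\sum_j\varphi_j$ is 1-Lipschitz. Its values at the two ends of any path differ by at most L−1. On each loud path whose perturbation has type i < L, redefine φ at the beads so that $\varphi(u_i)-\varphi(u_{i+1})=1$. The other L edges of the path must then account for a change of at most L, which we divide evenly among them.

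The new φ is still 1-Lipschitz. The value (H−y)(φ) is unchanged, because y vanishes on these beads. Moreover ζ(φ) equals the total amplitude of ζ, which is at least L²−2L, and ζ′(φ) ≥ −3L. Now (2) follows from f(K) ≥ (μ−K)(φ). □

**Proof of Theorem 4:** Suppose the algorithm reads at most s points, with s as in Lemma 9. By that lemma, at a loss of o(1) in the probability of any event determined by K and $\mathcal B$, we may treat its output K as independent of $\mathcal B$. The conclusion of Lemma 10 fails with probability o(1).

Fix K. By Lemma 11 we may assume that $\sum_u|y_u|\le20L^2$. Then at most 20L² hubs are touched, and $T=\bigcup_jT_j$ has at most 20L² elements. As r grows with L fixed, the probability that a hub of $\mathcal B$ is touched tends to 0. Also, the blocks containing the elements of T become independent and uniform among the L blocks. Both limits are uniform in K and k.

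For large r, it follows that with probability at least $\frac12L^{-20L^2}$ no hub of $\mathcal B$ is touched and T lies within a single block. Then every $U_j\ge L-1$, and

$$\frac{f(K)}{\mathrm{OPT}}\ge\frac{L^2-5L+2(L-1)^2}{L^2+4L}.$$

This exceeds ρ when L is large. The first claim follows with $\beta=\frac14L^{-20L^2}$.

For the second claim, consider the limiting distribution, in which $U_j$ counts the empty bins after $q=|T_j|$ balls are thrown into L bins. Since $z+2e^{-z}\ge1+\ln2$ for all z,

$$E[2U_j+q]=2L(1-1/L)^q+q\ge2(L-1)e^{-q/(L-1)}+q\ge(L-1)(1+\ln2).$$

The events that different bins are empty are pairwise negatively correlated, so $\operatorname{Var}U_j\le L$. The sum in (2) thus has standard deviation at most $2L^{3/2}$. By Chebyshev's inequality, for large r we have

$$f(K)/\mathrm{OPT}\ge2+\ln2-O(L^{-1/2})$$

with probability at least 0.995. Taking L large completes the proof. □

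## References

Adamczyk, M., Byrka, J., Marcinkowski, J., Meesum, S. M., & Włodarczyk, M. (2019). Constant factor FPT approximation for capacitated k-median. In *Proc. ESA*.

Boedihardjo, M. T. (2025). Optimality of empirical measures as quantizers. arXiv:2508.02615.

Bousquet, O., Kane, D., & Moran, S. (2019). The optimal approximation factor in density estimation. In *Proc. COLT*.

Braverman, V., Cohen-Addad, V., Jiang, S. H.-C., Krauthgamer, R., Schwiegelshohn, C., Toftrup, M. B., & Wu, X. (2022). The power of uniform sampling for coresets. In *Proc. FOCS*.

Canonne, C. L., Jain, A., Kamath, G., & Li, J. (2022). The price of tolerance in distribution testing. In *Proc. COLT*.

Carmel, A., & Krauthgamer, R. (2026). Coresets for k-means: When does uniform sampling suffice? arXiv:2610.31491.

Cohen-Addad, V., & Li, J. (2019). On the fixed-parameter tractability of capacitated clustering. In *Proc. ICALP*.

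Czumaj, A., & Sohler, C. (2007). Sublinear-time approximation algorithms for clustering via random sampling. *Random Structures & Algorithms, 30*.

Dick, T., Li, M., Pillutla, V. K., White, C., Balcan, M. F., & Smola, A. (2017). Data driven resource allocation for distributed learning. In *Proc. AISTATS*.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis, 1*.

Esfandiari, H., Mirrokni, V., & Zhong, P. (2019). Streaming balanced clustering. arXiv:1910.00788.

Goyal, D., Jaiswal, R., & Kumar, A. (2020). FPT approximation for constrained metric k-median/means. In *Proc. IPEC*.

Huang, L., Jiang, S. H.-C., & Lou, J. (2023). The power of uniform sampling for k-median. In *Proc. ICML*.

Indyk, P. (1999). Sublinear time algorithms for metric space problems. In *Proc. STOC*.

Li, Y., Long, P. M., & Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences, 62*.

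Meyerson, A., O'Callaghan, L., & Plotkin, S. (2004). A k-median algorithm with running time independent of data size. *Machine Learning, 56*, 61–87.

Mishra, N., Oblinger, D., & Pitt, L. (2001). Sublinear time approximate clustering. In *Proc. SODA*.

Murota, K. (2003). *Discrete convex analysis*. SIAM.

Prabhu, M., Schwiegelshohn, C., Shyam, S., & Waingarten, E. (2026). Coresets for capacitated clustering via dual concentration. arXiv:2611.09600.

Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Annals of Probability, 22*.

Wu, Y., & Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory, 62*.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics, 13*.
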